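\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}

\title{Aligning AI Agents via Cross Sampling:\\
A Product Law for Learning the Human and the Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that acts for a human must learn both how the environment works and what the human wants. Each task is often studied as if the other were already solved. We determine the worst-case cost of facing both at once in the bandit alignment problems of Jeon and Van Roy. Suppose that the human and the environment are independent under the prior, that an agent told the preferences learns the optimal action in $n$ steps, and that an agent told the environment learns it in $m$ steps, each with error rate $\epsilon$. We prove that an agent told neither learns it in $O(mn\ln(|\Ac|/\epsilon))$ steps with error rate $6\epsilon$, where $\Ac$ is the action set. The two priors, the bounded reward function and the model of human feedback are arbitrary. The agent, which we call \emph{cross sampling}, alternately runs the first learner for a human drawn from the posterior and the second in an environment drawn from the posterior. We also prove a version for near-optimal actions which needs no reward gap. These bounds are tight up to logarithms, and the beta-Bernoulli bandit alignment problem is itself a worst case. No comparable guarantee holds for dependent priors, for a fixed number of training stages, for Thompson sampling, or for information-directed sampling aimed at the full parameter.
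\end{abstract}

\section{Introduction}

The theory of aligned agents has two halves. In reinforcement learning, the objective is given and the environment must be explored. In preference elicitation, and in cooperative inverse reinforcement learning \citep{hadfield2016}, the environment is given and the objective must be drawn out of a human. A deployed agent is given neither. \citet{jeon2024}, building on \citet{freedman2023}, introduced \emph{bandit alignment problems} to capture this situation. They argued that the human and the environment are separate systems which must be explored together, and they showed that information-directed sampling \citep{russo2014} has sublinear regret in one beta-Bernoulli instance.

Their critique raises a general question: \emph{if each half of an alignment problem is easy, is the whole problem easy?} There is reason for doubt. Which questions are worth asking the human depends on the environment, and which experiments are worth running depends on the human. The shortcuts available in each half therefore rely on exactly the knowledge that the agent lacks. It could remove the circularity by identifying one system completely, but this is hopeless when both are complex.

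Existing answers assume structure. \citet{kong2022} explore a tabular or linear environment without rewards and then learn the reward by active queries. \citet{wang2023} connect any robust reinforcement learning algorithm to a human who compares trajectories according to a known link function. Both bound the number of queries through the eluder dimension of the reward class. When that dimension is small, their bounds can be much better than ours. However, it can be exponentially large in problems whose halves are both easy (Section \ref{se:staged}). We know of no earlier bound in terms of the difficulty of the two halves alone.

In this paper we show that the answer is yes, and that in the worst case \emph{learning times multiply}. For every bandit alignment problem with independent priors, the time to learn the optimal action is at most the product of the two separate learning times, up to a logarithm and a constant factor in the error rate (Theorem \ref{th:product}). In particular, if the halves can be solved with $M_e$ and $M_h$ mistakes, then the whole can be solved with regret $\tilde O(\sqrt{M_eM_hT})$ (Corollary \ref{co:sqrt}). A second product law covers near-optimal actions (Theorem \ref{th:gapfree}). All three bounds are tight up to logarithms (Theorem \ref{th:lower}). The agent uses only posterior samples and black-box access to the two learners. Our results concern the whole class of problems; they do not address the conjecture of \citet{jeon2024} on the rate of information-directed sampling in their instance.

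Several ingredients have precedents. Following one posterior sample for an episode is the idea of \citet{strens2000} and \citet{osband2013}. Charging regret to information about a learning target comes from \citet{russo2016} and \citet{lu2023}, and we use an additive form of this charge, as do \citet{foster2021}. The factorization of transcript probabilities is standard in communication complexity \citep{baryossef2004}. Product-form bounds also appear there and in query complexity and cryptography \citep{aho1983,smyth2002,barak2009,harsha2016}. Those results either allow arbitrary messages or require all coordinates of the input to be independent. Here the agent is confined to given noisy actions, and each system may have arbitrary internal dependence. The new step that handles this is the crossing inequality (Lemma \ref{le:cross}).

\section{Probabilistic Framework}

Parameters take values in standard Borel spaces, all functions are measurable, and agents may randomize. We write $\Ent$ for entropy and $\I$ for mutual information, both in nats. The conditional information $\I(X;Y|F)$ is averaged over $F$. We let $[N]=\{1,\ldots,N\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\tilde O$ also hides logarithms.

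\section{Problem Formulation}

\subsection{Problem Definition}

A bandit alignment problem \citep{jeon2024} consists of:
\begin{itemize}
\item disjoint, nonempty, finite sets $\Ac_e$ of environment actions and $\Ac_h$ of queries, with union $\Ac$;
\item a finite set $\Oc$ of observations;
\item a random environment $\phi\in\Phi$, which answers $a\in\Ac_e$ with a fresh draw from $\rho_\phi(\cdot|a)$;
\item a random human $\theta\in\Theta$, who answers $a\in\Ac_h$ with a fresh draw from $\rho_\theta(\cdot|a)$;
\item a reward function $\Rc:\Ac\times\Oc\times\Theta\to[-1,1]$.
\end{itemize}
At time $t$ the agent takes an action $A_t$, sees $O_{t+1}$, and earns the unobserved reward $\Rc(A_t,O_{t+1},\theta)$. We make precise the view that the two systems are separate by assuming that
$$\theta\ \text{ and }\ \phi\ \text{ are independent.}$$
Nothing else is assumed about their laws. For example, each could be a random neural network. An action could be a whole policy and an observation a whole trajectory, in which case $\ln|\Ac|$ is the description length of a policy.

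Let $r_a=r_a(\theta,\phi)$ be the mean reward of $a$. Let $A^*$ be a maximizer, with ties broken by a fixed rule, and let $R^*=r_{A^*}$. The \emph{regret} and the expected number of \emph{mistakes} of an agent $\pi$ are
$$\Re(\pi,T)=\sum_{t=0}^{T-1}\E_\pi[R^*-r_{A_t}],\qquad M(\pi,T)=\sum_{t=0}^{T-1}\Pr_\pi(A_t\neq A^*).$$
If $\Delta$ is the gap between the two largest mean rewards, then for every $s>0$,
$$\Re(\pi,T)/2\ \le\ M(\pi,T)\ \le\ \Re(\pi,T)/s+T\,\Pr(\Delta<s).$$

\subsection{Informed Agents}

An \emph{environment learner} $\pi_e$ is an agent that is told $\theta$ at the outset. A \emph{preference learner} $\pi_h$ is an agent that is told $\phi$. An agent told neither is \emph{uninformed}. The \emph{learning time} $\tau(\epsilon)$ is the least integer $T\ge 1/\epsilon$ for which some uninformed agent has $M(\pi,T)\le\epsilon T$, or $\infty$ if there is none. We define $\tau_e(\epsilon)$ and $\tau_h(\epsilon)$ in the same way for environment learners and preference learners. Since information can be ignored, $\tau(\epsilon)\ge\max\{\tau_e(\epsilon),\tau_h(\epsilon)\}$.

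A learner can simulate the system whose parameter it was told, without changing the joint law of $\theta$, $\phi$ and its actions. We always let it do so and ignore the real observations from that system. The \emph{record} of a learner is the sequence of all its actions, together with the observations from the system it was not told about.

\section{Insufficiency of Standard Methods}

We first show that familiar agents can fail on problems whose halves are nearly trivial. Proofs not given in the text are in the appendix.

\subsection{Staged Training}\label{se:staged}

Training pipelines separate work on the environment from work with the human, and switch between them a few times. The following result, based on pointer chasing \citep[see][]{nisan1993}, shows that no fixed number of switches is enough.

\begin{theorem}{\bf (staged regret bound)}\label{th:staged}
For all even $k\ge2$ and all $N\ge2$, there is a problem with $|\Ac|=N^k+kN$ in which each kind of learner needs at most $k/2$ mistakes over any horizon, while every uninformed agent that switches between $\Ac_e$ and $\Ac_h$ fewer than $k$ times has
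$$\Re(\pi,T)\ \ge\ T/2\qquad\text{for all }T\le N/(2k).$$
\end{theorem}

In this problem the possible reward functions, restricted to $N$ suitable points, include the indicator of each point. Their eluder dimension is therefore at least $N-1$. In contrast, Theorem \ref{th:product} will give a learning time polynomial in $k$, $\ln N$ and $1/\epsilon$.

\subsection{Thompson Sampling and Information-Directed Sampling}

Thompson sampling $\pi_{\rm ts}$ plays a posterior sample of $A^*$. The agent $\pi_{\rm ids}$ of \citet{jeon2024} picks the action distribution that minimizes squared expected regret divided by information gained about $(\theta,\phi)$.

\begin{theorem}{\bf (ts and ids regret bound)}\label{th:ids}
For every $N$, there is a problem with $|\Ac|=2N+1$ in which each kind of learner needs at most one mistake, while $\Re(\pi_{\rm ts},T)=\Re(\pi_{\rm ids},T)=T/2$ for all $T\le 2N$.
\end{theorem}
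\begin{proof}
Let $\theta$ be a fair bit, revealed by a single query with reward $-1$. The environment action $(i,j)\in\{0,1\}\times[N]$ has reward $\1\{i=\theta\}$ and shows $\phi_{ij}$, where the $\phi_{ij}$ are independent fair bits. Take $A^*=(\theta,1)$. Until the human is queried, environment actions have expected regret $1/2$ and the query has regret $2$. Thompson sampling never queries. No action gains more than $\ln 2$ nats, and an untried environment action gains exactly that. Hence $\pi_{\rm ids}$ does not query while an untried environment action remains.
\end{proof}

The trouble with $\pi_{\rm ids}$ here is its learning target: most of $(\theta,\phi)$ is irrelevant. In the next section we find a target that works in every problem. It is the pair of records that the two informed learners \emph{would have} produced.

\section{Cross Sampling}

\subsection{Algorithm}

Fix a preference learner $\pi_h$ that runs for $m$ steps and an environment learner $\pi_e$ that runs for $n$ steps. The cross sampling agent $\pi_{\rm cs}$ works in episodes $k=0,1,\ldots$, each of which begins with an independent coin flip.
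\begin{itemize}
\item With probability $p=m/(m+n)$, it \emph{imagines a human}. It draws $\theta_k$ from the posterior of $\theta$ and follows a fresh copy of $\pi_e$, told $\theta_k$, for $n$ steps.
\item Otherwise, it \emph{imagines an environment}. It draws $\phi_k$ from the posterior of $\phi$ and follows a fresh copy of $\pi_h$, told $\phi_k$, for $m$ steps.
\end{itemize}
Thus the real environment is explored on behalf of an imagined human, and the real human is questioned about an imagined environment. The choice of $p$ divides time equally between the two.

Let $F_k$ consist of the coins, actions and observations before episode $k$. Its likelihood is a function of $\theta$ times a function of $\phi$. Hence $\theta$ and $\phi$ remain independent given $F_k$, and the two posteriors can be maintained separately.

\subsection{Regret Bound}

It is not obvious that an episode is useful, since the imagined parameter may be far from the truth for the entire run. The following inequality is the reason that it is.

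\begin{lemma}{\bf (crossing inequality)}\label{le:cross}
Let $\theta,\theta'\sim\mu$ and $\phi,\phi'\sim\nu$ be independent, for arbitrary laws $\mu,\nu$. Given these, independently draw records
\begin{center}
\begin{tabular}{ll}
$Y$ of $\pi_h$, told $\phi$ and facing $\theta$; & $Z$ of $\pi_e$, told $\theta$ and facing $\phi$;\\
$Y'$ of $\pi_h$, told $\phi'$ and facing $\theta$; & $Z'$ of $\pi_e$, told $\theta'$ and facing $\phi$.
\end{tabular}
\end{center}
Then for every function $f$ with values in $[0,1]$,
$$\max\big\{\E[f(Y,Z')],\ \E[f(Y',Z)]\big\}\ \le\ 2\,\E[f(Y,Z)]+2\,\I(Y;Z')+2\,\I(Y';Z).$$
\end{lemma}

Think of $f$ as measuring disagreement. The truthfully informed records $Y$ and $Z$ agree, because both find $A^*$. The lemma says that either the imagined records agree with them too, or an imagined record of one learner carries information about the true record of the \emph{other} learner. The proof rests on an identity: relative to the product of the marginals, the density of $(Y,Z)$ is the density of $(Y,Z')$ times the density of $(Y',Z)$.

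From now on, $Y$ and $Z$ are true records drawn once. Given $(\theta,\phi)$, they are independent of each other and of the run of $\pi_{\rm cs}$. They are used only in the analysis. Let
$$I_h=\I(\phi;Y|\theta),\qquad I_e=\I(\theta;Z|\phi).$$
These measure how much of its privileged knowledge each learner reveals through its actions. They are finite even when $\Ent(\theta,\phi)=\infty$. Let $Y_k$ and $Z_k$ be the records that episode $k$ would produce under the two values of its coin, drawn before the coin is flipped.

\begin{lemma}{\bf (mutual information bound)}\label{le:budget}
Let $G_k=\I(Y;Z_k|F_k)+\I(Y_k;Z|F_k)$. Then
$$\sum_{k\ge0}G_k\ \le\ \frac{m+n}{mn}\,(nI_h+mI_e).$$
\end{lemma}

Together the two lemmas control any loss $\ell:\Ac\times\Theta\times\Phi\to[0,1]$. Let $\lambda_h$ and $\lambda_e$ be the expected loss per step in $Y$ and in $Z$. Define $d(a,a')=\sup_{\theta,\phi}|\ell(a,\theta,\phi)-\ell(a',\theta,\phi)|$. The \emph{disagreement} $D$ is the expected value of $d(a,a')$ when $a$ and $a'$ are the actions at independent uniformly random times in $Y$ and $Z$.

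\begin{theorem}{\bf (general regret bound)}\label{th:general}
For all learners $\pi_h,\pi_e$, all losses $\ell$ and all $T$,
$$\sum_{t=0}^{T-1}\E_{\pi_{\rm cs}}[\ell(A_t,\theta,\phi)]\ \le\ (T+m+n)\left(\frac{\lambda_h+\lambda_e}{2}+2D\right)+4\,(nI_h+mI_e).$$
\end{theorem}

The loss $(R^*-r_a)/2$ gives a bound on regret. The loss $\1\{a\ne A^*\}$ gives a bound on mistakes, and for this loss $D\le\lambda_h+\lambda_e$. It remains to note that a learner which rarely errs reveals little.

\begin{lemma}{\bf (record information bound)}\label{le:record}
We have $I_h\le m\ln|\Ac|$. If $0<\epsilon\le1$, $m\ge1/\epsilon$ and $M(\pi_h,m)\le\epsilon m$, then $I_h\le 2\epsilon m\ln(e|\Ac|/\epsilon)$. The same holds for $I_e$ with $\pi_e$ and $n$.
\end{lemma}

We can now state the main result.

\begin{theorem}{\bf (product law)}\label{th:product}
Let $0<\epsilon\le1$ and $m,n\ge1/\epsilon$. If $M(\pi_h,m)\le\epsilon m$ and $M(\pi_e,n)\le\epsilon n$, then for all $T$,
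$$M(\pi_{\rm cs},T)\ \le\ 5\epsilon T+26\,\epsilon\,mn\ln\frac{e|\Ac|}{\epsilon}.$$
Consequently, in every bandit alignment problem with independent priors,
$$\tau(6\epsilon)\ \le\ 27\,\tau_h(\epsilon)\,\tau_e(\epsilon)\,\ln\frac{e|\Ac|}{\epsilon}.$$
\end{theorem}

\begin{corollary}{\bf (square-root regret bound)}\label{co:sqrt}
Suppose that $M(\pi_h,T)\le M_h$ and $M(\pi_e,T)\le M_e$, where $M_h,M_e\ge1$. Then, with suitable episode lengths,
$$\Re(\pi_{\rm cs},T)\ \le\ 92\sqrt{M_eM_hT\ln(e|\Ac|T)}.$$
\end{corollary}

Neither bound depends on $|\Oc|$ or on any dimension of $\Theta$ or $\Phi$.

\subsection{Near-Optimal Actions}

Counting mistakes is demanding when many actions are nearly tied. It is not enough to assume instead that both learners find \emph{some} good action, because they may find different ones (Section \ref{se:necessity}). It is enough that they can do so after a known bonus is added to each action.

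A \emph{solver with accuracy $s$} is a learner that receives a vector $b\in\R^{\Ac}$, acts for a fixed number of steps, and then names an action $a$. For every $b$ and every $(\theta,\phi)$, it must satisfy $r_a+b_a\ge\max_{a'}(r_{a'}+b_{a'})-s$ with probability at least $0.99$. Call $a$ \emph{$\epsilon$-optimal} if $r_a\ge R^*-\epsilon$.

\begin{theorem}{\bf (gap-free product law)}\label{th:gapfree}
Let $0<\epsilon<1/10$ and $s=\epsilon/(100\ln(100|\Ac|))$. Suppose that there are an $m$-step solver told $\phi$ and an $n$-step solver told $\theta$, both with accuracy $s$, where $m,n\ge1$. Then an uninformed agent can name an action that is $7\epsilon$-optimal with probability at least $1-10\epsilon$, after an expected number of steps which is
$$O\!\left(\frac{mn}{\epsilon}\,\ln|\Ac|\,\ln^6\frac1\epsilon\right).$$
\end{theorem}

The probability and the expectation in the conclusion include the prior. An agent that plays the named action from then on adds at most $27\epsilon T$ to its regret over $T$ steps.

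\section{Lower Bounds}

\subsection{Tightness of the Product Law}

One might hope to replace the product by a sum. We rule this out with sparse random sets, in the manner of \citet{babai1986}. The \emph{overlap problem} has positive integer parameters $N,g,M_h,M_e$:
\begin{itemize}
\item $\phi$ and $\theta$ are independent uniform subsets of $[N]$ of sizes $gM_h$ and $gM_e$. They are the arms that work and the arms that the human wants.
\item Pulling arm $a\in[N]$ shows $o=\1\{a\in\phi\}$ and earns $o\cdot\1\{a\in\theta\}$.
\item A safe environment action shows nothing and earns $1/2$.
\item For each list in $[N]^g$, an environment action shows which entries lie in $\phi$ and earns $0$. A query shows which entries lie in $\theta$ and earns $-1$.
\end{itemize}
Here $A^*$ is the least element of $\phi\cap\theta$, or the safe action if there is none. A preference learner finds $\phi\cap\theta$, and hence every mean reward, in $M_h$ steps by asking about the elements of $\phi$. An environment learner does so in $M_e$ steps. An uninformed agent has no such short list.

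\begin{theorem}{\bf (matching lower bounds)}\label{th:lower}
There is an absolute constant $c>0$ such that the following hold for all integers $g\ge1$ and all $0<\epsilon\le10^{-4}$.
\begin{enumerate}[(i)]
\item For all integers $m,n\ge1/\epsilon$, some problem with $\ln|\Ac|=O(g\ln(gmn))$ has $\tau_h(\epsilon)\le m$, $\tau_e(\epsilon)\le n$ and $\tau(6\epsilon)\ge c\,gmn$.
\item For all positive integers $M_h,M_e$ and $T\ge320gM_eM_h$, some problem with $\ln|\Ac|=O(g\ln T)$ has learners that never make more than $M_h$ and $M_e$ mistakes, while every uninformed agent has $\Re(\pi,T)\ge\sqrt{gM_eM_hT}/40$.
\item For all positive integers $m,n$, some problem with $\ln|\Ac|=O(g\ln(gmn/\epsilon))$ has $m$-step and $n$-step solvers with accuracy $0$, while the guarantee of Theorem \ref{th:gapfree} requires $c\,gmn/\epsilon$ expected steps.
\end{enumerate}
\end{theorem}

Taking $g=1$ shows that Theorem \ref{th:product}, Corollary \ref{co:sqrt} and Theorem \ref{th:gapfree} are tight up to logarithms. Taking $g$ large shows that their dependence on $\ln|\Ac|$ is also needed, up to a factor of $\ln\ln|\Ac|$.

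\subsection{The Beta-Bernoulli Problem Is a Worst Case}

In the beta-Bernoulli problem of \citet{jeon2024}, each arm $a\in[N]$ has independent uniform parameters $\phi_a,\theta_a\in[0,1]$. Pulling it shows a Bernoulli$(\phi_a)$ outcome and has mean reward $\phi_a\theta_a+(1-\phi_a)(1-\theta_a)$. Asking about it shows a Bernoulli$(\theta_a)$ response and earns $-1$.

\begin{theorem}{\bf (beta-Bernoulli learning times)}\label{th:beta}
Fix $0<\epsilon\le1/12$. As $N\to\infty$, both $\tau_h(\epsilon)$ and $\tau_e(\epsilon)$ are $O(\sqrt N\ln^2N)$, with a constant depending on $\epsilon$, while $\tau(6\epsilon)\ge N/2$.
\end{theorem}

Up to logarithms, this simple instance already shows the largest possible separation between a problem and its halves.

\subsection{Necessity of the Assumptions}\label{se:necessity}

Both examples below modify the overlap problem with $g=M_h=M_e=1$, so that $\phi$ and $\theta$ each mark one arm. Until an uninformed agent pulls, inspects or asks about a marked arm, all its observations are the same. It therefore meets a given uniformly placed mark within $T$ steps with probability at most $T/N$.

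\emph{Independence.} Let $\phi=\theta$ be uniform. The learners still make at most one mistake, and they do so for every pair in $\Theta\times\Phi$. Yet every uninformed agent has regret at least $(T/2)(1-T/N)$. So the product law fails for dependent priors, and it has no version that holds uniformly over $\Theta\times\Phi$.

\emph{Agreement.} Keep the marks independent, but let arm $a$ earn $\max\{o,\1\{a\in\theta\}\}$. Each learner has zero regret, since it can pull the arm it was told about. Every uninformed agent has regret at least $(T/2)(1-2T/N)$. So small regret in both halves is not sufficient: the term $D$ in Theorem \ref{th:general} and the bonuses in Theorem \ref{th:gapfree} cannot simply be dropped.

\section{Conclusion}

When the human and the environment are independent, methods that find the best action in each half of an alignment problem combine into a method for the whole. The price is the product of their learning times. In general this price is unavoidable, and paying no more requires returning to the human repeatedly. Our lower bounds count all steps together, so they leave open how few of those steps need to be queries. Another open question is how the guarantee degrades when posterior samples are only approximate.

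\newpage
\appendix

\section{Proof of the Crossing Inequality}

Let $\psi(x)=x\ln x-x+1\ge0$, with $\psi(0)=1$. We start with a scalar inequality.

\begin{lemma}\label{le:scalar}
For all $u,v\ge0$, we have $u\le 2uv+2\psi(u)+2\psi(v)$.
\end{lemma}
\begin{proof}
This is clear if $v\ge1/2$. Otherwise let $w=1-2v\in(0,1]$. For all real $\lambda$ and all $x\ge0$, we have $\psi(x)\ge\lambda x-e^\lambda+1$. Therefore
$$\frac{uw}{2}\ \overset{(a)}{\le}\ \psi(u)+e^{w/2}-1\ \overset{(b)}{\le}\ \psi(u)+\frac34w\ \overset{(c)}{\le}\ \psi(u)+\frac34-v\ln4\ \overset{(d)}{\le}\ \psi(u)+\psi(v),$$
where $(a)$ takes $\lambda=w/2$, $(b)$ uses convexity and $\sqrt e-1<3/4$, $(c)$ uses $\ln4<3/2$, and $(d)$ takes $\lambda=-\ln4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cross}]
Fix a possible record $y$ of $\pi_h$. Let $\alpha_y(\phi)$ be the probability, over its internal randomness, that $\pi_h$ takes the actions in $y$ when it is told $\phi$ and fed the responses in $y$. Let $\beta_y(\theta)$ be the product of the probabilities under $\rho_\theta$ of those responses. When told $\phi$ and facing $\theta$, the learner produces $y$ with probability $\alpha_y(\phi)\beta_y(\theta)$. In the same way, $\pi_e$, told $\theta$ and facing $\phi$, produces a record $z$ with a probability of the form $\gamma_z(\phi)\delta_z(\theta)$.

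Write $\nu(\cdot)$ and $\mu(\cdot)$ for integrals. The pairs $(Y,Z)$, $(Y,Z')$ and $(Y',Z)$ have the same marginals, whose product is
$$Q(y,z)=\nu(\alpha_y)\,\mu(\beta_y)\,\nu(\gamma_z)\,\mu(\delta_z).$$
On the support of $Q$, define
$$u(y,z)=\frac{\nu(\alpha_y\gamma_z)}{\nu(\alpha_y)\nu(\gamma_z)},\qquad v(y,z)=\frac{\mu(\beta_y\delta_z)}{\mu(\beta_y)\mu(\delta_z)}.$$
Since $\theta,\theta',\phi,\phi'$ are independent,
\begin{align*}
\Pr(Y=y,Z'=z)&=\nu(\alpha_y\gamma_z)\,\mu(\beta_y)\,\mu(\delta_z)=Qu,\\
\Pr(Y'=y,Z=z)&=\nu(\alpha_y)\,\nu(\gamma_z)\,\mu(\beta_y\delta_z)=Qv,\\
\Pr(Y=y,Z=z)&=\nu(\alpha_y\gamma_z)\,\mu(\beta_y\delta_z)=Quv.
\end{align*}
In particular $\sum Qu=\sum Qv=1$, so $\I(Y;Z')=\sum Q\psi(u)$ and $\I(Y';Z)=\sum Q\psi(v)$. By Lemma \ref{le:scalar} and $0\le f\le1$,
$$\E[f(Y,Z')]=\sum Qfu\ \le\ 2\sum Qfuv+2\sum Q\psi(u)+2\sum Q\psi(v).$$
This is the claimed bound for $(Y,Z')$. Exchanging $u$ and $v$ gives the bound for $(Y',Z)$.
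\end{proof}

\section{Proof of the Information Bounds}

\begin{proof}[Proof of Lemma \ref{le:budget}]
Let $X_k$ consist of the coin, actions and observations of episode $k$, so that $F_{k+1}=(F_k,X_k)$. For every $K$,
\begin{align*}
p\sum_{k<K}\I(Y;Z_k|F_k)
&\le p\sum_{k<K}\I(\theta,Y;Z_k|F_k)\\
&\overset{(a)}{=}p\sum_{k<K}\I(Y;Z_k|\theta,F_k)\\
&\overset{(b)}{\le}\sum_{k<K}\I(Y;X_k|\theta,F_k)\\
&\overset{(c)}{=}\I(Y;F_K|\theta)\ \overset{(d)}{\le}\ I_h.
\end{align*}
Step $(a)$ holds because $Z_k$ is generated from $(\theta_k,\phi)$, which is independent of $\theta$ given $F_k$. Step $(b)$ holds because the coin is independent of $(\theta,Y,F_k,Z_k)$, and with probability $p$ it selects an episode in which $X_k$ determines $Z_k$. Step $(c)$ is the chain rule. Step $(d)$ holds because $Y$ and $F_K$ are independent given $(\theta,\phi)$.

By symmetry, $(1-p)\sum_k\I(Y_k;Z|F_k)\le I_e$. Hence $\sum_kG_k\le I_h/p+I_e/(1-p)$, which is the stated bound.
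\end{proof}

\begin{proof}[Proof of Lemma \ref{le:record}]
Let $B_0,\ldots,B_{m-1}$ be the actions in $Y$, and let $Y_{<t}$ be the part of $Y$ before $B_t$. Given $\theta$, $Y_{<t}$ and a query $B_t$, the response is independent of $\phi$. The chain rule therefore gives
$$I_h=\sum_{t<m}\I(\phi;B_t|\theta,Y_{<t})\ \le\ \sum_{t<m}\Ent(B_t|B_0,\ldots,B_{t-1})=\Ent(B_0,\ldots,B_{m-1})\ \le\ m\ln|\Ac|.$$
Let $q_t=\Pr(B_t\ne A^*)$, so that $\sum_tq_t\le\epsilon m$. Then
\begin{align*}
\Ent(B_0,\ldots,B_{m-1})&\le\Ent(A^*)+\sum_{t<m}\Ent(B_t|A^*)\\
&\overset{(a)}{\le}\ln|\Ac|+\sum_{t<m}q_t\ln\frac{e|\Ac|}{q_t}
\ \overset{(b)}{\le}\ \ln|\Ac|+\epsilon m\ln\frac{e|\Ac|}{\epsilon},
\end{align*}
where $(a)$ is Fano's inequality with the binary entropy bounded by $q\ln(e/q)$, and $(b)$ holds because $q\ln(e|\Ac|/q)$ is concave and increasing on $[0,1]$. The claim follows since $\epsilon m\ge1$.
\end{proof}

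\section{Proof of the Regret Bounds}

Given $F_k$, the variables $\theta,\theta_k,\phi,\phi_k$ are independent, the first two share one law, and the last two share another. The true records still have their usual law given $(\theta,\phi)$. So Lemma \ref{le:cross} applies to $(Y,Z,Y_k,Z_k)$ conditionally on $F_k$. Integrating over any event $S$ determined by $F_k$, and using that information is nonnegative, we get
\begin{equation}\label{eq:episode}
\max\big\{\E[\1_Sf(Y,Z_k)],\ \E[\1_Sf(Y_k,Z)]\big\}\ \le\ 2\,\E[\1_Sf(Y,Z)]+2G_k.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:general}]
For a record $z$, let $\bar\ell(z)$ be the average of $\ell(a,\theta,\phi)$ over its actions, evaluated at the true parameters. Let $f(y,z)$ be the average of $d(a,a')$ over the $mn$ pairs of an action in $y$ and an action in $z$. Then $f\in[0,1]$, $\E[f(Y,Z)]=D$ and $|\bar\ell(y)-\bar\ell(z)|\le f(y,z)$.

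Let $S_k$ be the event that episode $k$ starts before time $T$. It depends only on the earlier coins, so it is determined by $F_k$ and independent of $(\theta,\phi,Y,Z)$. By \eqref{eq:episode},
$$\E[\1_{S_k}\bar\ell(Z_k)]\ \le\ \E\big[\1_{S_k}\big(\bar\ell(Y)+f(Y,Z_k)\big)\big]\ \le\ \Pr(S_k)(\lambda_h+2D)+2G_k.$$
The same bound holds for $Y_k$, with $\lambda_e$ in place of $\lambda_h$. Let $\kappa=pn=(1-p)m=mn/(m+n)$. Then
\begin{align*}
\sum_{t<T}\E[\ell(A_t,\theta,\phi)]
&\overset{(a)}{\le}\kappa\sum_k\E\big[\1_{S_k}\big(\bar\ell(Z_k)+\bar\ell(Y_k)\big)\big]\\
&\le\kappa\,(\lambda_h+\lambda_e+4D)\sum_k\Pr(S_k)+4\kappa\sum_kG_k\\
&\overset{(b)}{\le}\frac{T+m+n}{2}\,(\lambda_h+\lambda_e+4D)+4\,(nI_h+mI_e).
\end{align*}
Step $(a)$ completes the last episode and averages over the coin of each episode. Step $(b)$ uses Lemma \ref{le:budget} and the fact that $2\kappa\sum_k\Pr(S_k)$ is the expected total length of the episodes that start before $T$, which is at most $T+m+n$.
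\end{proof}

\begin{proof}[Proof of Theorem \ref{th:product}]
Take $\ell=\1\{a\ne A^*\}$ and let $\Lambda=\ln(e|\Ac|/\epsilon)\ge1$. Two different actions cannot both equal $A^*$, so $D\le\lambda_h+\lambda_e\le2\epsilon$. Theorem \ref{th:general} and Lemma \ref{le:record} give
$$M(\pi_{\rm cs},T)\ \le\ 5\epsilon(T+m+n)+16\epsilon mn\Lambda\ \le\ 5\epsilon T+26\epsilon mn\Lambda,$$
since $m+n\le2mn$. For the second claim, take $m=\tau_h(\epsilon)$, $n=\tau_e(\epsilon)$ and $T=\lceil26mn\Lambda\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:sqrt}]
Let $L=\ln(e|\Ac|T)$ and $\epsilon=4\sqrt{M_eM_hL/T}\ge1/T$. If $\epsilon\ge1$, the claim follows from $\Re\le2T$. Otherwise $M_h,M_e\le T$, and we take $m=\lceil M_h/\epsilon\rceil$ and $n=\lceil M_e/\epsilon\rceil$. Both lie between $1/\epsilon$ and $T$, so the learners truncated to these lengths satisfy the hypotheses of Theorem \ref{th:product}. Since $mn\le4M_eM_h/\epsilon^2$,
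$$M(\pi_{\rm cs},T)\ \le\ 5\epsilon T+104M_eM_hL/\epsilon\ =\ 46\sqrt{M_eM_hTL}.$$
Finally, $\Re\le2M$.
\end{proof}

\section{Proof of the Gap-Free Product Law}

We first restate the guarantee of cross sampling as the ability to imitate an informed learner.

\begin{lemma}\label{le:imitate}
Let $\pi_h,\pi_e$ be any learners of lengths $m,n$, and let $0<\epsilon\le1$. In at most $10mn\ln|\Ac|/\epsilon$ expected steps, an uninformed agent can produce a record $\hat Y$ such that, for every $f$ with values in $[0,1]$,
$$\E[f(\hat Y,Z)]\ \le\ 2\,\E[f(Y,Z)]+\epsilon.$$
\end{lemma}
\begin{proof}
Lemmas \ref{le:budget} and \ref{le:record} give $\sum_kG_k\le2(m+n)\ln|\Ac|$. Let $K=\lceil4(m+n)\ln|\Ac|/\epsilon\rceil$ and draw $k$ uniformly from $\{0,\ldots,K-1\}$. Run $k$ episodes of cross sampling. Then run one episode with an imagined environment, and output its record $\hat Y=Y_k$. Averaging \eqref{eq:episode} over $k$, with $S$ the whole space, gives the inequality. The expected number of steps is at most $(K-1)\cdot2mn/(m+n)+m\le10mn\ln|\Ac|/\epsilon$.
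\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gapfree}]
Let each solver play the action it names as one extra step, so that this action is part of its record. We apply Lemma \ref{le:imitate} twice: once to find a short list that contains a good action, and once to compare the actions on the list.

\emph{Finding a list.} We perturb the rewards as in \citet{kalai2005}. Let the coordinates of $b$ be independent exponential variables with mean $\eta=\epsilon/\ln(100|\Ac|)=100s$, and fix $(\theta,\phi)$. For every real $x$, we have $\Pr(b_a>x+s)\ge e^{-s/\eta}\,\Pr(b_a>x)$. Apply this given the other coordinates, with $x=\max_{a'\ne a}(r_{a'}+b_{a'})-r_a$, and sum over $a$. It follows that the maximizer of $r+b$ leads by more than $s$ with probability at least $e^{-s/\eta}\ge0.99$. Also $\max_ab_a\le\epsilon$ with probability at least $0.99$, and then the maximizer is $\epsilon$-optimal. Hence, with probability at least $0.96$, the two solvers given the same $b$ name the same $\epsilon$-optimal action.

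Draw $J=O(\ln(1/\epsilon))$ independent bonus vectors. Let each learner run its solver once on each vector, which yields a list of $J$ actions. By Hoeffding's inequality given $(\theta,\phi)$, with probability at least $1-\epsilon$ the two lists hold the same $\epsilon$-optimal action in at least $3J/4$ positions. Let $f$ indicate that two lists agree in fewer than $3J/4$ positions. Apply Lemma \ref{le:imitate} given the bonus vectors, which are independent of $(\theta,\phi)$, and average over them. With probability at least $1-3\epsilon$, the list $a_1,\ldots,a_J$ in $\hat Y$ agrees with the list in $Z$ in at least $3J/4$ positions. So it contains an $\epsilon$-optimal action with probability at least $1-4\epsilon$.

\emph{Comparing the actions.} Condition on everything the agent has drawn and observed so far. The list is now fixed, $\theta$ and $\phi$ are still independent, and the solvers keep their guarantee because it holds for every $(\theta,\phi)$. Let $x_j=r_{a_j}-r_{a_1}\in[-2,2]$. If $a_j=a_1$, then $x_j=0$ is known. Otherwise, for a threshold $x\in[-2,2]$, give bonus $0$ to $a_j$, bonus $x$ to $a_1$, and bonus $-4$ to every other action. A successful solver names either $a_j$, in which case $x_j\ge x-s$, or $a_1$, in which case $x_j\le x+s$.

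Repeat this call $O(\ln(1/\epsilon))$ times. Accept the first inequality if $a_j$ is named in more than half of the calls, and the second otherwise. The accepted inequality is true whenever more than half of the calls succeed. If this happens throughout $\lceil\log_2(4/\epsilon)\rceil$ steps of bisection, the final midpoint is within $\epsilon/2+s\le\epsilon$ of $x_j$. By Hoeffding's inequality and a union bound, each learner thus estimates every $x_j$ to within $\epsilon$ with probability at least $1-\epsilon$. It uses $O(\ln^3(1/\epsilon))$ calls, and its estimates are functions of its record.

Let $f$ indicate that two vectors of estimates differ by more than $2\epsilon$ in some coordinate, so that $\E[f(Y,Z)]\le2\epsilon$. By Lemma \ref{le:imitate}, the estimates in $\hat Y$ are within $2\epsilon$ of those in $Z$ with probability at least $1-5\epsilon$. They are then within $3\epsilon$ of the truth with probability at least $1-6\epsilon$. The agent names the action with the largest estimate, which in that case is within $6\epsilon$ of the best on the list.

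Combining the two stages, the named action is $7\epsilon$-optimal with probability at least $1-10\epsilon$. In each stage the learners have lengths $O(m\ln^3(1/\epsilon))$ and $O(n\ln^3(1/\epsilon))$, so Lemma \ref{le:imitate} gives the stated number of steps.
\end{proof}

\section{Proof of the Lower Bounds}

\subsection{Staged Training}

\begin{proof}[Proof of Theorem \ref{th:staged}]
Let $\sigma_1,\ldots,\sigma_k$ be independent uniformly random maps from $[N]$ to $[N]$. Those with odd index form $\phi$, and those with even index form $\theta$. Let $x_0=1$ and $x_i=\sigma_i(x_{i-1})$. There are two kinds of action.
\begin{itemize}
\item The lookup $(i,x)$ shows $\sigma_i(x)$. For odd $i$ it is an environment action with reward $0$. For even $i$ it is a query with reward $-1$.
\item The path $y\in[N]^k$ is an environment action. With $y_0=1$, it shows the indicator that $y_i=\sigma_i(y_{i-1})$ for all odd $i$. Its reward is this observation times the corresponding indicator for even $i$.
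\end{itemize}
The path $A^*=(x_1,\ldots,x_k)$ earns $1$, and every other action earns at most $0$. Each kind of learner finds $A^*$ with $k/2$ lookups.

Say that a lookup \emph{reads} the cell $(i,x)$, and that a path reads the cells $(i,y_{i-1})$ for all odd $i\le k+1$, where row $k+1$ is a dummy. Each observation is determined by the contents of the cells read. Each step reads at most one cell in each row. Environment actions read only odd rows, and queries read only even rows. Call $(i,x_{i-1})$ the \emph{key} of row $i$.

For $i\le k$, let $E_i$ be the event that, within $T$ steps, the key of row $i+1$ is read while the key of row $i$ is still unread. Condition on the randomness of the agent, on the maps other than $\sigma_i$, and on all values of $\sigma_i$ except $\sigma_i(x_{i-1})$. Then $x_i$ is uniform. The actions taken before the key of row $i$ is read do not depend on $x_i$, and they read at most $T$ cells of row $i+1$. Hence $\Pr(E_i)\le T/N$.

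Playing $A^*$ reads the key of row $k+1$. If no $E_i$ occurs, this requires that the keys of rows $1,\ldots,k+1$ were first read in that order, which takes at least $k$ switches. So an agent with fewer switches plays $A^*$ within $T$ steps with probability at most $kT/N\le1/2$. Otherwise each step has regret at least $1$.
\end{proof}

\subsection{The Overlap Problem}

Take $N=q\,g^2M_eM_h$ for an integer $q\ge80$, and note that $\ln|\Ac|=O(g\ln N)$. Call an arm \emph{common} if it lies in $\phi\cap\theta$. An action \emph{touches} the arms that it pulls or lists. A step is \emph{wasted} unless it takes the safe action or pulls a common arm.

\begin{lemma}\label{le:overlap}
Run an uninformed agent up to any stopping time, and let $W$ be the number of wasted steps. Then either $\E[W]+1\ge q\,gM_eM_h/40$, or with probability at least $1/(4q)$ a common arm exists and none is touched. Consequently,
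$$\Re(\pi,T)\ \ge\ \min\left\{\frac{q\,gM_eM_h}{160},\ \frac{T}{8q}\right\}.$$
\end{lemma}
\begin{proof}
A common arm exists with probability at least $1-(1-gM_h/N)^{gM_e}\ge1-e^{-1/q}\ge1/(2q)$.

Expose the arms one at a time as they are first touched, revealing membership in both sets. Given what has been exposed, the remaining parts of $\phi$ and $\theta$ are independent uniform subsets of the untouched arms. While at least $N/2$ arms are untouched, the next arm is common with probability at most $g^2M_eM_h/(N/2)^2=4/(qN)$, and some untouched arm is common with probability at most $2/q$.

Let $U$ be the number of arms exposed before the first common one, or the total number exposed if none is common. Then $U+1\le g(W+1)$, and
\begin{align*}
\Pr(\text{a common arm is touched})
&\le\frac{4}{qN}\sum_{i=0}^{\lfloor N/2\rfloor-1}\Pr(U\ge i)+\frac2q\,\Pr(U\ge\lfloor N/2\rfloor)\\
&\overset{(a)}{\le}\frac{10(\E[U]+1)}{qN}\ \le\ \frac{10g(\E[W]+1)}{qN},
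\end{align*}
where $(a)$ uses Markov's inequality and $\lfloor N/2\rfloor\ge N/3$. If $\E[W]+1<N/(40g)$, this probability is less than $1/(4q)$, which proves the first claim.

In the first case, $q\ge80$ gives $\E[W]\ge q\,gM_eM_h/80$, and each wasted step has regret at least $1/2$. In the second case, with probability at least $1/(4q)$ every step has regret at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) Take $M_h=\lfloor\epsilon m\rfloor$, $M_e=\lfloor\epsilon n\rfloor$ and $q=\lfloor1/(100\epsilon)\rfloor\ge100$. Then $\tau_h(\epsilon)\le m$, $\tau_e(\epsilon)\le n$ and $N\le g^2mn$. If $M(\pi,T)\le6\epsilon T$, then $\Re(\pi,T)\le12\epsilon T<T/(8q)$. Lemma \ref{le:overlap} therefore forces
$$12\epsilon T\ \ge\ \frac{q\,gM_eM_h}{160}\ \ge\ \frac{\epsilon\,gmn}{800\cdot160}.$$

(ii) Let $x=\sqrt{20T/(gM_eM_h)}\ge80$ and $q=\lceil x\rceil\le81x/80$. Both terms in the regret bound of Lemma \ref{le:overlap} are then at least $\sqrt{gM_eM_hT}/40$, and $N$ is at most polynomial in $T$.

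(iii) Take $M_h=m$, $M_e=n$ and $q=\lfloor1/(100\epsilon)\rfloor$. The learners determine every mean reward, so they are solvers with accuracy $0$. Count the action named by the uninformed agent as one more step. In the second case of Lemma \ref{le:overlap}, that action falls short of $R^*$ by at least $1/2>7\epsilon$ with probability at least $25\epsilon$, which violates the guarantee. So the first case holds, and the expected number of steps is at least $q\,gmn/40-2\ge q\,gmn/200$.
\end{proof}

\subsection{The Beta-Bernoulli Problem}

\begin{proof}[Proof of Theorem \ref{th:beta}]
We begin with the lower bound. Order the arms by when an uninformed agent first pulls or asks about them within $T$ steps, with the rest placed last. The parameters of a new arm are independent of all that came before, so the parameter pairs in this order are i.i.d. Hence $A^*$ is among the first $T$ with probability $T/N$. For $T<N/2$, this gives $M(\pi,T)>T/2\ge6\epsilon T$.

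Now consider an agent told $\theta$. Let $s_a=\min\{\theta_a,1-\theta_a\}$. Call an outcome of arm $a$ a \emph{miss} if it is the one the human likes less, and let $x_a$ be its probability. The $x_a$ are i.i.d.\ uniform on $[0,1]$ and independent of $\theta$. The shortfall of arm $a$ is
$$w_a=1-r_a=s_a+(1-2s_a)\,x_a.$$
As $z\to0$, we have $\Pr(w_a\le z)=(1+o(1))z^2$. So the two smallest shortfalls $w_{(1)},w_{(2)}$, multiplied by $\sqrt N$, converge in law to $(\sqrt{\xi_1},\sqrt{\xi_1+\xi_2})$, where $\xi_1,\xi_2$ are independent standard exponential variables. Hence there are $C>0$ and $\gamma\in(0,1)$, depending only on $\epsilon$, such that for large $N$, with probability at least $1-\epsilon/4$,
\begin{equation}\label{eq:separated}
w_{(1)}\le C/\sqrt N\qquad\text{and}\qquad(1+\gamma)\,w_{(1)}<(1-\gamma)\,w_{(2)}.
\end{equation}

The learner considers only the arms with $s_a\le C/\sqrt N$. Their expected number is at most $2C\sqrt N$, and under \eqref{eq:separated} they include $A^*$. It pulls each until it has seen $j=\lceil C'\ln N\rceil$ misses, and estimates $x_a$ by $j$ divided by the number of pulls. From then on it plays the arm with the smallest estimated shortfall, or any arm if none was considered.

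If $C'$ is large enough in terms of $\gamma$, the multiplicative Chernoff bound and a union bound show that all estimates of $x_a$, and hence of $w_a$, have relative error at most $\gamma$ with probability $1-o(1)$. Under \eqref{eq:separated}, the learner then selects $A^*$. Moreover, $\min_ax_a\ge N^{-2}$ with probability at least $1-1/N$. The expected number of exploratory pulls, counted on this event, is at most
$$2C\sqrt N\int_{N^{-2}}^1\frac jx\,dx=O(\sqrt N\ln^2N).$$
Thus, for large $N$ and every $T$, we have $M(\pi_e,T)\le\epsilon T/2+O(\sqrt N\ln^2N)$. This gives the bound on $\tau_e(\epsilon)$. The mean reward is symmetric in $\phi_a$ and $\theta_a$, so the same procedure with queries in place of exploratory pulls gives the bound on $\tau_h(\epsilon)$.
\end{proof}

\end{document}
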